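# Latent condensation preempts the spectral cascade in high-dimensional variational autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent coordinates of a Gaussian variational autoencoder (VAE) are expected to switch on in sequence as the decoder variance falls through a residual spectrum. Data with $N$ independent directions above the noise should then occupy $N$ coordinates. We prove that in high dimension the global minimum of the free energy behaves differently. For arbitrary independent bounded data, fixed decoder variance, and unrestricted encoder and decoder fields, it has $O(N^{1-c})$ active coordinates at any fixed activity threshold, whatever the latent width. Under a scalar nondegeneracy condition the bound is $O(\ln^2N)$, although the stored information remains extensive. The reason is that $k$ active coordinates raise the free energy above Shannon's bound by at least a constant times $\sqrt k$. For near-minimizers the resulting count is sharp up to a factor $\ln\ln N$. For binary data we also solve a branch that follows the spectral cascade exactly and show that its excess free energy is extensive.

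---

*Introduction*—How many degrees of freedom does a learned representation keep? For the linear Gaussian VAE, the optimum keeps one latent coordinate for each covariance eigenvalue above the decoder variance [1–3]. For Gaussian data this solution attains Shannon's rate–distortion bound [4], so no nonlinear model improves on it. For nonlinear models on manifold data, the number of low-noise coordinates has been related to the manifold dimension as the decoder variance tends to zero [5,6].

At fixed positive variance, nonlinear models have mainly been studied through local stability. Li, Zhang, Zhang and Chen located the instability of the fully collapsed state [7]. Doutsas and Figliuzzi treated other priors and likelihoods with affine decoders [8]. Li [9] showed that a partially collapsed state resists reactivation at quadratic order precisely when the decoder variance is at least $\Lambda_*^{(A)}$, the spectral edge of a conditional residual operator. He proposed that the effective dimension changes through a cascade of such marginal points and found numerical support in eight dimensions. He left open which branches the global landscape selects.

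A phase diagram is determined by global minima in large systems. We therefore ask: *Does the equilibrium representation follow the spectral cascade when the data dimension is large?*

We show that for independent bounded data it does not. The information concentrates in a vanishing fraction of the expected coordinates, which we call *latent condensation*. It is known that a sufficiently complex decoder *can* store a data set in one coordinate [10]. The result here is a converse: *every* nearly optimal state has few active coordinates. This converse is false for Gaussian data, but it holds once the Gaussian coordinates are truncated at any fixed level.

*Excess free energy*—Let $x\in[-b,b]^N$ have independent coordinates with laws $P_1,\dots,P_N$. Any rotation of such data is also covered, since the objective is rotation invariant. We use the model of Ref. [9], with standard Gaussian prior $\varphi$ on $\mathbb R^n$, decoder variance $s=\sigma'^2$, and encoder $q(z|x)=\prod_j\mathcal N(z_j;\mu_j(x),\sigma_j^2(x))$. The free energy is

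$$
\mathcal F=\frac1{2s}\mathbb E\|x-f(z)\|^2+\sum_{j=1}^n\langle \mathrm{KL}_j\rangle_x,\qquad 
\mathrm{KL}_j=\tfrac12(\mu_j^2+\sigma_j^2-1-\ln\sigma_j^2).\tag{1}
$$

A *state* is any triple of Borel fields $(f,\mu,\sigma)$ with $\mathcal F<\infty$. Its active set at threshold $\delta>0$ is

$$
A_\delta=\{j:\langle\min(\mathrm{KL}_j,1)\rangle_x\ge\delta\}.\tag{2}
$$

This set controls two standard diagnostics. Since $\mathrm{KL}_j\ge(1-\sigma_j^2)_+^2/4$, every coordinate with $\langle\sigma_j^2\rangle_x\le1-\delta$ lies in $A_{\delta^2/4}$. At a minimizer, rescaling $z_j$ gives $\langle\mu_j^2+\sigma_j^2\rangle_x=1$. The same set then contains every active unit in the sense $\operatorname{Var}\mu_j\ge\delta$ of Ref. [11].

Let $\nu_i$ maximize $\mathbb E\ln Z_i(x_i)$ over probability measures on $[-b,b]$, where $Z_i(x)=\int e^{-(x-y)^2/2s}\nu_i(dy)$. Define

$$
\mathcal F_0=-\sum_i\mathbb E\ln Z_i(x_i),\qquad 
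V_i(y)=-\ln\mathbb E\frac{e^{-(x_i-y)^2/2s}}{Z_i(x_i)}.\tag{3}
$$

Here $\mathcal F_0$ is Shannon's bound, and $G=\mathcal F-\mathcal F_0\ge0$ is the *excess free energy*. The function $V_i\ge0$ acts as a potential on the $i$th decoder output. It has finitely many wells: there are nonempty sets $Y_i\subset\mathbb R$ with

$$
|Y_i|\le M,\qquad V_i(y)\ge c_0\operatorname{dist}(y,Y_i)^{2r}\quad(|y|\le b).\tag{4}
$$

We prove in the Supplemental Material that (4) always holds, with $M$, $r\ge1$ and $c_0>0$ depending only on $b$ and $s$.

We call the data *regular* at $s$ if (4) holds with $r=1$ and constants independent of $N$. This is so when the $P_i$ come from a fixed finite list and $V_i''>0$ at each zero of $V_i$. For $x_i=\pm\sqrt\lambda$ with equal probabilities, $V_i$ is the Curie–Weiss potential $y^2/2s-\ln\cosh(\sqrt\lambda\,y/s)$ plus a constant. Such data are regular at every $s\ne\lambda$.

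*Latent condensation*—The main result bounds the dimension of any state by its excess free energy. It assumes neither stationarity nor any bound on the posterior widths.

**Theorem 1.** *There is a constant $C=C(b,s,M,r,c_0,\delta)$ such that, for all $N$ and $n$, every state satisfies*

$$
\boxed{\,|A_\delta|\le C\left[(1+G)^2+N^{1-1/r}G^{1/r}\right].}\tag{5}
$$

*For regular data this gives $|A_\delta|\le C(1+G)^2$.*

Call a state *nearly optimal* if $\mathcal F\le\inf\mathcal F+O(\ln N)$. This includes all global minimizers.

**Theorem 2.** *Fix $b$, $s$ and $\delta$, and let $n\ge1$ be arbitrary.*

*(i) Every nearly optimal state has $G=O(\ln N)$. Consequently*

$$
|A_\delta|=\begin{cases}O(\ln^2N)&\text{for regular data},\\ O(N^{1-c})&\text{in all cases, with }c=c(b,s)>0.\end{cases}\tag{6}
$$

*Suppose in addition that all coordinates have the same fixed law, with variance $\lambda>s$.*

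*(ii) Every nearly optimal state has $\sum_j\langle\mathrm{KL}_j\rangle_x\ge cN$ for large $N$.*

*(iii) For $C\le k\le cN$ and $n\ge k+2$, some state has $|A_{0.09}|\ge k$ and $G\le C(\sqrt{k\ln k}+\ln N)$.*

In the setting of (ii) and (iii), the linear theory activates $\min(n,N)$ coordinates. Part (iii) with $k\approx\ln^2N/\ln\ln N$ shows that the first line of (6) is sharp for nearly optimal states up to a factor $\ln\ln N$.

For $n\le N$, letting $\delta\to0$ after $N\to\infty$ gives $\sum_j\langle\min(\mathrm{KL}_j,1)\rangle_x=o(N)$. All but a vanishing fraction of the extensive rate in (ii) is therefore carried by posteriors whose individual divergence tends to infinity.

The proof of Theorem 1 has three stages. First, rotating the encoder noise of $k$ coordinates through a suitable small angle $\theta$ changes the output by only $o(\theta)k$ in mean square, up to an error of order $G$. Second, the output is pinned to the wells of the $V_i$, where squared distance is equivalent to a metric. Small rotations then add linearly, so redrawing the noise entirely changes the output by $o(k)$. This forces $z$ to reveal almost exactly which Gaussian produced it. Third, a mixture of such distinguishable Gaussians differs from the prior by at least order $\sqrt k$ in relative entropy. The main difficulty is in the first stage, because widths on very different scales may overlap at the same $z$.

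Several ingredients are borrowed. Discreteness of optimal reproductions is due to Fix and Rose [12], and our zero count follows the method of Ref. [13]. Adding small rotations is the device of Kindler and O'Donnell [14]. The trial states adapt the construction of Li and El Gamal [15]. Exact source–channel matching was characterized in Ref. [16], and the scale $\sqrt k$ is that of channel dispersion [17]. The converses in Ref. [17] concern a fixed channel and an error probability. Here the encoder chooses its own input-dependent noise, and the loss is an expected distortion.

*Spectral cascade*—Condensation is compatible with the local criterion of Ref. [9]. Take $x_i=\pm\sqrt{\lambda_i}$ with independent fair signs, and $s>\max_i\lambda_i/(1+\epsilon_0)$, where $\epsilon_0>0$ is a universal constant. Suppose that $n$ exceeds the size of $A=\{i:\lambda_i>s\}$.

There is then a stationary branch with one latent for each $i\in A$. Its signal-to-noise ratio $a_i>0$ vanishes continuously as $s\uparrow\lambda_i$. The residual operator can be diagonalized exactly (see Supplemental Material), and

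$$
\Lambda_*^{(A)}=\max\Big\{\max_{i\notin A}\lambda_i,\ \max_{i\in A}\frac{s}{1+a_i}\Big\}\le s.\tag{7}
$$

Equality holds exactly at the thresholds $s=\lambda_i$. This nonlinear branch thus realizes the spectral cascade in every dimension. Yet if a fixed fraction of the $\lambda_i$ share a value above $s$, its excess free energy is proportional to $N$, while the optimal excess is $O(\ln N)$.

*Discussion and conclusions*—For Gaussian data, the local spectral criterion and the global optimum give the same dimension. For independent bounded data in high dimension they do not. An extensive number of active units in a VAE trained on such data must therefore come from the architecture, the finite sample or the optimization. It is not selected by the population objective.

The result has limits. The constants are very large, so there is no conflict with the experiments of Ref. [9]. The trial states use exponentially large decoders and exponentially small widths, which (1) allows but practical networks do not. The truncation in (2) means that we do not count coordinates that are extremely weak or are used only by rare inputs. Finally, exact minimizers might be more condensed than nearly optimal states. Whether their active count is bounded independently of $N$ remains open.

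**References**

[1] M. Tipping and C. Bishop, J. R. Stat. Soc. B **61**, 611 (1999).

[2] J. Lucas, G. Tucker, R. Grosse and M. Norouzi, *Don't blame the ELBO!*, NeurIPS (2019).

[3] Y. Ichikawa and K. Hukushima, arXiv:2309.07663.

[4] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Ch. 10 (2006).

[5] B. Dai and D. Wipf, arXiv:1903.05789.

[6] Y. Zheng, T. He, Y. Qiu and D. Wipf, arXiv:2302.11756.

[7] Z. Li, F. Zhang, Z. Zhang and Y. Chen, arXiv:2510.01621.

[8] D. Doutsas and B. Figliuzzi, arXiv:2612.25602.

[9] Z. Li, *Residual spectral instabilities in representation learning*, arXiv:2610.11257.

[10] B. Dai, Y. Wang, J. Aston, G. Hua and D. Wipf, arXiv:1706.05148.

[11] Y. Burda, R. Grosse and R. Salakhutdinov, *Importance weighted autoencoders*, ICLR (2016).

[12] S. Fix, Proc. Allerton Conf. (1978); K. Rose, IEEE Trans. Inf. Theory **40**, 1939 (1994).

[13] Y. Polyanskiy and Y. Wu, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models* (2020).

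[14] G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, CCC (2012).

[15] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **64**, 6967 (2018).

[16] M. Gastpar, B. Rimoldi and M. Vetterli, IEEE Trans. Inf. Theory **49**, 1147 (2003).

[17] M. Hayashi, arXiv:0801.2242; Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inf. Theory **56**, 2307 (2010); V. Kostina and S. Verdú, arXiv:1209.1317.

[18] A. A. Barker, Aust. J. Phys. **18**, 119 (1965).

[19] D. Guo, Y. Wu, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011).

---

## Supplemental material

### 1. Notation, Shannon's bound, and the wells

We write $\rho$ for the law of $z$, $P_z$ for the conditional law of $x$, and $q_j$ for the $j$th encoder factor. The standardized noise is $\epsilon_j=(z_j-\mu_j(x))/\sigma_j(x)$. Relative entropy is $D(\cdot\|\cdot)$ and differential entropy is $h$.

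Replacing $f$ by $\mathbb E[x|z]$ does not increase $G$ and leaves the encoder unchanged. In all lower bounds we therefore take $f=\mathbb E[x|z]$, which has values in $[-b,b]^N$.

Varying $\nu_i$ toward a point mass at $y$ shows that $V_i(y)\ge0$ on $[-b,b]$. Define the probability measures

$$
Q_y=\bigotimes_iQ_{i,y_i},\qquad Q_{i,y}(dx)=\frac{e^{V_i(y)-(x-y)^2/2s}}{Z_i(x)}P_i(dx).
$$

For any $z'$ jointly distributed with $x$, expanding the logarithm gives the usual rate–distortion duality

$$
I(x;z')+\frac{\mathbb E\|x-f(z')\|^2}{2s}-\mathcal F_0
=\mathbb E\,D(P_{z'}\|Q_{f(z')})+\mathbb E\sum_iV_i(f_i(z'))\ge0.\tag{S1}
$$

Since $\sum_j\langle\mathrm{KL}_j\rangle_x=I(x;z)+D(\rho\|\varphi)$, we obtain

$$
G=D(\rho\|\varphi)+\mathbb E\,D(P_z\|Q_{f(z)})+\mathbb E\sum_iV_i(f_i(z)).\tag{S2}
$$

Each term is nonnegative, hence at most $G$.

*Proof of (4).* Constants in this proof depend only on $b$ and $s$. The function $\Theta=1-e^{-V_i}$ is entire. Because $e^{-2b^2/s}\le Z_i\le1$ on $[-b,b]$, it is bounded on compact subsets of $\mathbb C$ uniformly in $P_i$. For the same reason, $\Theta(y_0)\ge1/2$ at some real $y_0=y_0(b,s)>b$.

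Consider discs about $y_0$, and put $\varrho=y_0+b$. By Jensen's formula on the disc of radius $4\varrho$, the disc of radius $2\varrho$ contains $m\le C$ zeros $y_1,\dots,y_m$, counted with multiplicity. Let $\Theta_1=\Theta/\prod_l(y-y_l)$. On the disc of radius $2\varrho$ it has no zeros, and $|\Theta_1|\le C$ by the maximum principle on the larger disc. Also $|\Theta_1(y_0)|\ge1/C$.

Harnack's inequality for $\ln(C/|\Theta_1|)$ now gives $|\Theta_1|\ge1/C'$ on the disc of radius $\varrho$, which contains $[-b,b]$. Take $Y_i=\{0,\operatorname{Re}y_1,\dots,\operatorname{Re}y_m\}$. Then $V_i\ge\Theta\ge\operatorname{dist}(\cdot,Y_i)^m/C'$ on $[-b,b]$. This distance is at most $b$, so (4) follows with a common exponent. ∎

By (4), (S2) and Jensen's inequality,

$$
\mathcal D:=\mathbb E\sum_i\operatorname{dist}(f_i(z),Y_i)^2\le N^{1-1/r}(G/c_0)^{1/r}.\tag{S3}
$$

In Secs. 2–5, $C$ depends only on $b$, $s$ and $M$. We fix a set $J$ of $k\ge1$ latent indices. The symbol $\bar{\mathbb E}$ denotes expectation followed by an average over $j\in J$, and we often omit the index $j$.

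### 2. Two inequalities for displaced latents

**Lemma 1.** *Let $z'$ be a function of $(z,\omega)$ for some random element $\omega$. If $(x,z')$ has the same law as $(x,z)$, then*

$$
\mathbb E\|f(z')-f(z)\|^2\le8b^2\,[G+I(x;\omega|z)].
$$

*Proof.* Each $Q_y$ is a product measure on the cube. By Hoeffding's lemma and the Donsker–Varadhan inequality, the means of any law $P'$ and of $Q_y$ are at squared distance at most $2b^2D(P'\|Q_y)$.

Apply this with $P'$ the law of $x$ given $(z,\omega)$, and call its mean $\hat f$. Among functions of $z$, the one closest to $\hat f$ in mean square is $f(z)$. Hence (S2) gives

$$
\mathbb E\|\hat f-f(z)\|^2\le2b^2[G+I(x;\omega|z)].
$$

The equality $\mathbb E\|x-f(z')\|^2=\mathbb E\|x-f(z)\|^2$ can be rewritten as

$$
\mathbb E\|f(z')-f(z)\|^2=2\,\mathbb E\,(\hat f-f(z))\cdot(f(z')-f(z)).
$$

Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *If $z'$ is independent of $x$ given $z$, then*

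$$
I(x;z)-I(x;z')\le G+\frac1{2s}\mathbb E\|f(z')-f(z)\|^2.
$$

*Proof.* Here $\mathbb E\|x-f(z')\|^2=\mathbb E\|x-f(z)\|^2+\mathbb E\|f(z')-f(z)\|^2$. Insert this in (S1) and use $I(x;z)+\mathbb E\|x-f(z)\|^2/2s\le\mathcal F$. ∎

### 3. Replicas and the spread of posterior widths

Let $\tilde x$ be a conditionally independent copy of $x$ given $z$. Write $\tilde\mu_j,\tilde\sigma_j$ for its encoder parameters, and draw fresh independent variables $\zeta_j\sim q_j(\cdot|\tilde x)$. Set

$$
w_j=\tilde\sigma_j/\sigma_j,\qquad H=\bar{\mathbb E}|\ln w|,\qquad I_j=I(\tilde x;\zeta_j|z),\qquad \bar I=\frac1k\sum_{j\in J}I_j.
$$

Finite free energy gives $\mathbb E|\ln\sigma_j|<\infty$ and $\mathbb Ez_j^2<\infty$. Hence $H$ and the differential entropies below are finite.

Let $\tau_j(z)$ be the lower median of $\sigma_j(x)$ given $z$, and put $R_j=\max(\sigma_j/\tau_j,\tau_j/\sigma_j)$.

**Lemma 3.** *If $\ell\ge1$ and $k\ge e^\ell G$, then*

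$$
H\le C,\qquad\bar{\mathbb E}\ln R\le C,\qquad\bar{\mathbb E}\min(R^2,\ell)\le C,
$$

*with $C$ independent of $\ell$.*

*Proof.* We redraw a sparse set of coordinates from the replica and compare two estimates of the information lost.

*A reference density.* The function $g_a(u)=[2\pi|u|(1+\ln^2(|u|/a))]^{-1}$ is a probability density on $\mathbb R$. We have $\zeta_j-z_j=\tilde\sigma_j\xi$ with $\xi\sim\mathcal N(0,2)$. Therefore

$$
-\ln g_{\sigma_j}(\zeta_j-z_j)\le\ln\tilde\sigma_j+T_j,\qquad 
T_j=2\ln(1+|\ln w_j|)+3\big|\ln|\xi|\big|+\ln2\pi.\tag{S4}
$$

These variables are nonnegative, with $\bar{\mathbb E}T\le C+2\ln(1+H)$ and $\bar{\mathbb E}T^2\le C(1+H)$.

Since $I_j=I(\tilde x;\zeta_j|x,z)$, every density $g$ depending only on $(x,z)$ satisfies

$$
I_j\le\mathbb E\ln\frac{q_j(\zeta_j|\tilde x)}{g(\zeta_j)}.\tag{S5}
$$

As $q_j(\cdot|\tilde x)\le1/\tilde\sigma_j$, Eq. (S4) gives $I_j\le\mathbb ET_j$.

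*Sparse resampling.* Let $B_j$, $j\in J$, be Bernoulli($p$) variables, independent of each other and of everything else. Put $S=\{j:B_j=1\}$, and form $z'$ from $z$ by replacing $z_S$ with $\zeta_S$.

Given $B$, the pair $(\tilde x,z')$ has the law of $(x,z)$. In particular $z'$ is independent of $B$, so $I(x;z')=I(x;z'|B)-I(B;z'|x)$. Put $\eta_j=(z'_j-\mu_j(x))/\sigma_j(x)$. Independence of the $B_j$ gives $I(B;z'|x)\ge\sum_jI(B_j;\eta_j)$. Lemma 2 therefore yields

$$
\Delta+\sum_{j\in J}I(B_j;\eta_j)\le G+\frac1{2s}\mathbb E\|f(z')-f(z)\|^2,\tag{S6}
$$

where $\Delta=I(x;z)-I(x;z'|B)\ge0$.

Take $p=e^{-\ell}$, so that $G\le pk$. Apply Lemma 1 to $\tilde x$ with $\omega=(B,\zeta_S)$. Conditional independence of the $\zeta_j$ gives $I(\tilde x;\omega|z)\le pk\bar I$. The right side of (S6) is thus at most

$$
Cpk\,[1+\ln(1+H)].\tag{S7}
$$

*The logarithmic moment.* For fixed $S$, both $z$ and $z'$ have law $\rho$. Hence

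$$
I(x;z)-I(x;z')=h(z'|x)-h(z|x)=h(\zeta_S|z,x)-h(z_S|z',x).
$$

Conditioning on $\tilde x$ bounds $h(\zeta_S|z,x)$ below by $\sum_{j\in S}\mathbb E\ln\tilde\sigma_j$. Also $h(z_S|z',x)\le\sum_{j\in S}h(z_j|\zeta_j,x)$. Cross entropy against $\frac12q_j(z_j|x)+\frac12g_{\sigma_j}(\zeta_j-z_j)$ gives

$$
h(z_j|\zeta_j,x)\le\mathbb E\ln\min(\sigma_j,\tilde\sigma_j)+\mathbb ET_j+C.
$$

Exchangeability of $x$ and $\tilde x$ gives $\bar{\mathbb E}\ln^+w=H/2$. Averaging over $S$,

$$
\Delta\ge pk\,[H/2-2\ln(1+H)-C].
$$

Comparison with (S7) proves $H\le C$. It follows that $\sum_jI(B_j;\eta_j)\le Cpk$.

*The second moment.* Given $B_j=0$, the variable $\eta_j$ is standard normal. Let $\Pi$ be its law given $B_j=1$. The Donsker–Varadhan inequality with test function $\min(\eta^2/4,\ell)$ gives

$$
I(B_j;\eta_j)\ge p\,D\big(\Pi\,\|\,p\Pi+(1-p)\mathcal N(0,1)\big)
\ge p\big[\mathbb E_\Pi\min(\eta^2/4,\ell)-\ln(1+\sqrt2)\big].
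$$

Given $x$, $\tilde x$ and $B_j=1$, the variable $\eta_j$ is Gaussian with standard deviation $w_j$. Thus $|\eta_j|\ge w_j$ with conditional probability at least $0.3$, and $\bar{\mathbb E}\min(w^2,\ell)\le C$. By exchangeability the same holds for $1/w$.

Finally, given $(x,z)$, we have $\max(w,1/w)\ge R$ with probability at least $1/2$, by the definition of the median. Both bounds on $R$ follow. ∎

### 4. Small rotations of the encoder noise

Let $\xi_j$ be fresh standard normal variables, and define

$$
z_j(\theta)=\mu_j+\sigma_j(\epsilon_j\cos\theta+\xi_j\sin\theta)\quad(j\in J),
$$

with the other coordinates fixed. Put $\mathcal S(\theta)=\mathbb E\|f(z(\theta))-f(z)\|^2$.

**Lemma 4.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $k\ge C_\gamma G$, then some positive integer $L\le C_\gamma$ satisfies*

$$
L\,\mathcal S(\pi/2L)\le C(LG+\gamma k).
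$$

Lemma 1 does not give this directly, because the size of a step reveals $\sigma_j(x)$. We hide the steps among other jumps whose rates depend only weakly on $x$.

*Proof.* Let $K\ge3$, $\theta=\pi/2L$ and $t=\sin\theta$. Assume for now that

$$
t\le K^{-2},\qquad \ell\ge K^4,\qquad k\ge e^\ell G.
$$

The parameters are chosen at the end. Probabilities below include the average over $j$. By Lemma 3, $\Pr(R>K^2)\le CK^{-4}$.

*The jump process.* Define

$$
\beta(v)=\begin{cases}\min\{1,(K/v)^3\},&K^{-6}\le v\le K^6,\\ K^{-4}/\ln^2v,&\text{otherwise}.\end{cases}
$$

Consider a jump $z\to z'$ that adds $u$ to one coordinate $j\in J$. Set $v=|u|/(t\tau_j(z))$, $v'=|u|/(t\tau_j(z'))$, and

$$
\kappa=\frac{\min\{\beta(v),\beta(v')\}}{|u|},\qquad 
\alpha=\frac{2q(z'|x)}{q(z|x)+q(z'|x)}.
$$

The rate $\kappa$ is symmetric and does not depend on $x$. The factor $\alpha\le2$ is twice Barker's acceptance probability [18].

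Let $o(z,z')$ be the transition density for rotating coordinate $j$ alone through $\theta$, and let $O_j$ be its Markov operator. For fixed $x$, run the process with jump rates

$$
\Gamma=\max\{o,\kappa\alpha\}
$$

from $z$ for an independent exponential time of mean one. Its total jump rate is bounded, and it is reversible for $q(\cdot|x)$. Call its trajectory $\omega$ and its endpoint $z^*$.

*Comparison with the rotation.* Let $-\mathcal L$ be the generator on $L^2(q(\cdot|x))$. Since $\Gamma\ge o$, comparison of Dirichlet forms gives $\mathcal L\succeq\mathcal L_0:=\sum_{j\in J}(1-O_j)$. The $O_j$ commute and have spectrum in $[0,1]$. Operator monotonicity of $a/(1+a)$ then gives

$$
1-\prod_{j\in J}O_j\preceq\frac{2\mathcal L_0}{1+\mathcal L_0}\preceq\frac{2\mathcal L}{1+\mathcal L}.
$$

The kernel from $z$ to $z^*$ is $(1+\mathcal L)^{-1}$. By Lemma 1,

$$
\mathcal S(\theta)\le2\,\mathbb E\|f(z^*)-f(z)\|^2\le16b^2[G+I(x;\omega|z)].\tag{S8}
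$$

*Information in the trajectory.* We bound $I(x;\omega|z)$ by the relative entropy with respect to the process with rates $\kappa$, started at $z$. The standard entropy formula for jump processes, together with stationarity, gives

$$
I(x;\omega|z)\le k\,\bar{\mathbb E}\int\kappa\,\Psi(\Gamma/\kappa)\,du,\qquad\Psi(a)=a\ln a-a+1.
$$

We have $\Psi(\alpha)\le(\alpha-1)^2$. For $a>\alpha$, the bounds $\alpha\le2$ and $a-\alpha\le a\ln(a/\alpha)$ give

$$
\Psi(a)-\Psi(\alpha)\le(a-\alpha)\ln a\le2a\ln(a/\alpha).
$$

Hence

$$
\frac{I(x;\omega|z)}k\le\bar{\mathbb E}\int\kappa(\alpha-1)^2du+2\,\bar{\mathbb E}\int o\,\ln^+\frac o{\kappa\alpha}\,du.\tag{S9}
$$

*First term of (S9).* From $\alpha-1=\tanh\big(\frac12\ln[q(z'|x)/q(z|x)]\big)$ we get

$$
|\alpha-1|\le\min\{1,(1+|\epsilon|)|u|/\sigma\}\le\min\{1,(1+|\epsilon|)\,tvR\}.
$$

The term is therefore at most

$$
2\int_0^\infty\beta(v)\,\bar{\mathbb E}\min\{1,(1+|\epsilon|)^2t^2v^2R^2\}\,\frac{dv}v .
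$$

Outside $[K^{-6},K^6]$ we have $\int\beta\,dv/v\le K^{-4}$. Inside, $\int\beta\,dv/v\le12\ln K$ and $\int\beta v\,dv\le2K^2$. The event that $R>K^2$ or $\epsilon^2>8\ln K$ has probability at most $CK^{-4}$. On its complement we use the second-moment bound of Lemma 3. The first term is thus at most

$$
C(t^2K^2+K^{-4})\ln K.\tag{S10}
$$

*Second term of (S9).* Reversibility gives $o(z,z')/\alpha=\frac12[o(z,z')+o(z',z)]$. When $z'$ is drawn from $o$, the pair $(z,z')$ is exchangeable given $x$. The term is therefore at most

$$
4\,\bar{\mathbb E}\ln^+\big(|u|\,o(z,z')\big)+4\,\bar{\mathbb E}\ln\frac1{\beta(v)}.
$$

Here $u=\sigma t\xi^*$, where $\xi^*=\xi-\epsilon\tan(\theta/2)$ is Gaussian with variance in $[1,2]$, and $\tan(\theta/2)\le t$. Thus

$$
|u|\,o=\frac{|\xi^*|e^{-\xi^2/2}}{\sqrt{2\pi}}\le\frac14+\frac{t|\epsilon|}2 .
$$

Its $\ln^+$ is at most $t^2\epsilon^2$, so the first expectation is at most $t^2$.

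For the second expectation, note that $|\xi^*|/R\le v\le|\xi^*|R$. Consider the event

$$
R\le K^2,\qquad t|\epsilon|\le1,\qquad K^{-4}\le|\xi^*|\le K^4.
$$

On this event,

$$
\ln\frac1{\beta(v)}\le3\ln^+\frac XK,\qquad X=(1+|\xi|)\min(R,\sqrt\ell).
$$

Its complement has probability at most $CK^{-4}$. There we use the general bound $\ln(1/\beta(v))\le15\ln K+2\ln(1+|\ln v|)$. By Lemma 3, $\bar{\mathbb E}\ln^4(1+|\ln v|)\le C\,\bar{\mathbb E}|\ln v|\le C$. Hölder's inequality shows that the complement contributes at most $CK^{-3}$. Together with (S10),

$$
\frac{I(x;\omega|z)}k\le C\Big[t^2K^2\ln K+K^{-3}+\bar{\mathbb E}\ln^+\frac XK\Big].\tag{S11}
$$

*Choice of parameters.* Choose $K_0\ge3$ with $\ln K_0/K_0\le\gamma^2$. Define $K_1$ by $\int_{K_0}^{K_1}dK/(K\ln K)=\gamma^{-2}$, and set $\ell=K_1^4$.

The law of $X$ does not depend on $K$ or $t$. Since $\xi$ is independent of $R$, Lemma 3 gives

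$$
\int_0^\infty K\,\bar{\mathbb E}\ln^+\frac XK\,dK=\frac14\bar{\mathbb E}X^2\le C.
$$

Some $K\in[K_0,K_1]$ therefore has $\bar{\mathbb E}\ln^+(X/K)\le C\gamma^2/(K^2\ln K)$.

For this $K$, take $L=\lceil2K^2\ln K/\gamma\rceil$. Then $t\le\gamma/(K^2\ln K)\le K^{-2}$, as assumed. Multiplied by $L$, each term in (S11) is at most $C\gamma$. Both $L$ and $e^\ell$ are bounded in terms of $\gamma$, so (S8) proves the lemma. ∎

### 5. Discreteness and identification of the encoder

**Lemma 5.** *For every sufficiently small $\gamma>0$ there is a constant $C_\gamma$ such that $k\ge C_\gamma(G+\mathcal D)$ implies $\bar I\le C\gamma^{1/8}$.*

*Proof.* For $y,y'\in Y_i$, let $d_i(y,y')$ be the sum of the squared lengths of the gaps of $Y_i$ between them. This is a metric, and $d_i\le(y-y')^2\le Md_i$.

Round each $f_i$ to a nearest point of $Y_i$. The total mean squared rounding error is $\mathcal D$. For $\theta=\pi/2L$, the pairs $(z(l\theta),z((l+1)\theta))$ with $0\le l<L$ all have the same law. The triangle inequality for $\sum_id_i$ and Lemma 4 give

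$$
\mathcal S(\pi/2)\le CL[\mathcal S(\theta)+\mathcal D]\le C[L(G+\mathcal D)+\gamma k]\le C\gamma k,\tag{S12}
$$

provided $C_\gamma$ is large enough.

Now use (S6) with $p=1/2$. Redrawing the coordinates in $S\subset J$ changes $f$ in mean square by $2\,\mathbb E\operatorname{tr}\operatorname{Cov}(f(z)\,|\,\tilde x,z_{S^c})$. This quantity increases with $S$ and equals $\mathcal S(\pi/2)$ at $S=J$. Hence

$$
\sum_{j\in J}I(B_j;\eta_j)\le C\gamma k.\tag{S13}
$$

Define the overlap

$$
\Omega_j=\frac{\sigma_j+\tilde\sigma_j}{\sqrt{2(\sigma_j^2+\tilde\sigma_j^2)}}
\exp\left[-\frac{(\mu_j-\tilde\mu_j)^2}{2(\sigma_j^2+\tilde\sigma_j^2)}\right]\le1.
$$

Gaussian integration and exchangeability of the replicas give $\mathbb E[e^{-\eta_j^2/2}|B_j=1]=\mathbb E\Omega_j/\sqrt2$. Given $B_j=0$ the value is $1/\sqrt2$. By Pinsker's inequality, $I(B_j;\eta_j)\ge(1-\mathbb E\Omega_j)^2/4$. Equation (S13) now gives $\bar{\mathbb E}(1-\Omega)\le C\sqrt\gamma$.

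Put $\gamma_1=\gamma^{1/4}$, and apply (S5) with

$$
g=(1-\gamma_1)\,q_j(\cdot|x)+\gamma_1\,g_{\sigma_j}(\cdot-z_j).
$$

If $\Omega_j\ge1-\gamma_1$, then $(w_j-1)^2+(\mu_j-\tilde\mu_j)^2/\sigma_j^2\le C\gamma_1$. On this event, integrating over $\zeta_j$ gives at most

$$
D\big(q_j(\cdot|\tilde x)\,\|\,q_j(\cdot|x)\big)-\ln(1-\gamma_1)\le C\gamma_1.
$$

The complementary event has average probability at most $C\gamma_1$. There the log ratio is at most $\ln(1/\gamma_1)+T_j$. Since $\bar{\mathbb E}T^2\le C$, it contributes at most $C\sqrt{\gamma_1}$. ∎

### 6. Prior mismatch and the proof of Theorem 1

Take $J=A_\delta$, assumed nonempty. We choose $\gamma$ below, depending only on $b,s,M$ and $\delta$. If $k<C_\gamma(G+\mathcal D)$, then (S3) proves (5). Otherwise Lemma 5 applies, and we show that $k\le C(1+G)^2$.

We use Pinsker's bound in the form

$$
\mathbb E_P\Big|\ln\frac{dP}{dQ}\Big|\le D(P\|Q)+\sqrt{2D(P\|Q)}.\tag{S14}
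$$

Let $U=\ln(\rho/\varphi)$. By (S2) and (S14), $\mathbb E|U(z)|\le2G+1$.

*Increments of $U$.* Form $z^j$ from $z$ by replacing $z_j$ with a fresh $\zeta\sim q_j(\cdot|x)$. Let $\bar q_j(\zeta|z)=\mathbb E[q_j(\zeta|x)|z]$, with $\zeta$ held fixed. Exchangeability of $z$ and $z^j$ gives $\rho(z)\bar q_j(\zeta|z)=\rho(z^j)\bar q_j(z_j|z^j)$.

Let $l_j$ be the log ratio of $q_j(\cdot|x)$ to the standard normal density. Then

$$
U(z^j)-U(z)=\Delta_j+e_j,
$$

where

$$
\Delta_j=l_j(\zeta)-l_j(z_j),\qquad
e_j=\ln\frac{q_j(z_j|x)}{\bar q_j(z_j|z^j)}-\ln\frac{q_j(\zeta|x)}{\bar q_j(\zeta|z)}.
$$

Each logarithm in $e_j$ is an information density with mean $I_j$. By (S14) and Lemma 5, $\bar{\mathbb E}|e|\le C\gamma^{1/16}$.

*A test function.* Up to a function of $x$,

$$
l_j(z_j)=\mu_j\sigma_j\epsilon_j+\tfrac12(\sigma_j^2-1)\epsilon_j^2=b_jp_j,\qquad 
p_j=\epsilon_j\cos\vartheta_j+\epsilon_j^2\sin\vartheta_j.
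$$

Here $b_j=[\mu_j^2\sigma_j^2+(\sigma_j^2-1)^2/4]^{1/2}$, and the angle $\vartheta_j$ depends on $x$. If $b_j\le1/4$, then $|\sigma_j^2-1|\le1/2$ and $\mathrm{KL}_j\le Cb_j^2$. Hence $\min(b_j,1)\ge c\min(\mathrm{KL}_j,1)$ in all cases.

Set $\psi_j=\tanh p_j-\mathbb E[\tanh p_j|x]$, and let primes denote values at $z^j$. Then $(\psi_j'-\psi_j)\Delta_j\ge0$ and $|\psi'_j-\psi_j|\le2$. Moreover,

$$
\min(|\Delta_j|,1)\ge\min(b_j,1)\min(|p_j'-p_j|,1).
$$

The conditional mean of $|\psi_j'-\psi_j|\min(|p_j'-p_j|,1)$ given $x$ is a positive continuous function of $\vartheta_j$ on the circle. For $j\in A_\delta$ it follows that

$$
\tfrac12\,\mathbb E\big[|\psi_j'-\psi_j|\min(|\Delta_j|,1)\big]\ge c_1\delta,\tag{S15}
$$

with a universal $c_1>0$.

*Conclusion.* Let $\chi$ clip its argument to $[-W,W]$, where $W=1+4(2G+1)/(c_1\delta)$. It is nondecreasing and 1-Lipschitz. If $|U|\le W-1$, then $|\chi(U+\Delta_j)-\chi(U)|\ge\min(|\Delta_j|,1)$. Exchangeability and (S15) give

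$$
\mathbb E[\psi_j\chi(U)]=\tfrac12\mathbb E\big[(\psi'_j-\psi_j)(\chi(U')-\chi(U))\big]
\ge c_1\delta-\Pr(|U|>W-1)-\mathbb E|e_j|.
$$

By Markov's inequality the probability is at most $c_1\delta/4$. Choose $\gamma$ so small that $\bar{\mathbb E}|e|\le c_1\delta/4$.

Given $x$, the $\psi_j$ are independent and centered, with variance at most one. Summing over $j$,

$$
\frac{c_1\delta}2\,k\le\mathbb E\Big[\chi(U)\sum_{j\in J}\psi_j\Big]\le W\sqrt k.
$$

Thus $k\le C\delta^{-4}(1+G)^2$, which proves Theorem 1. ∎

### 7. Trial states and the proof of Theorem 2

*Part (i).* Put $d(x,y)=\|x-y\|^2/2s$. On the cube it is at most $d_*=2b^2N/s$. Draw codewords $y^1,y^2,\dots$ independently from $\bigotimes_i\nu_i$. Given $x$, the weights $W_m=e^{-d(x,y^m)}$ are independent and identically distributed, with mean $Z=\prod_iZ_i(x_i)$.

Let $m(x)$ minimize $m/W_m$, and call the minimum $\Xi$. Then

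$$
\Pr(\Xi>t\,|\,x)\le\exp\big(-\mathbb E[\lfloor tW_1\rfloor\,|\,x]\big)\le e^{1-tZ}.\tag{S16}
$$

Hence $\mathbb E[\Xi|x]\le2/Z$, and Jensen's inequality gives

$$
\mathbb E\big[\ln m(x)+d(x,y^{m(x)})\big]\le\mathcal F_0+\ln2.\tag{S17}
$$

Comparison with $m=1$ shows that $m(x)\le e^{d_*}$.

For $m\le e^{d_*}$, choose disjoint intervals in $[0,1]$ of lengths $[m(1+d_*)]^{-1}$. Encode $x$ in one latent coordinate. Its mean is the midpoint of interval $m(x)$, and its standard deviation is the length of that interval divided by $2\sqrt{2\ln N}$. Collapse all other coordinates. Decode interval $m$ as $y^m$, and all remaining points as $0$.

The divergence from the prior is at most $\ln m(x)+C\ln N$. The latent misses its interval with probability at most $2/N$, which costs at most $2d_*/N=O(1)$. By (S17), some codebook gives $G\le C\ln N$. Every nearly optimal state therefore has $G=O(\ln N)$, and Theorem 1 gives (6).

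*Part (ii).* The scalar linear VAE has free energy $\frac12+\frac12\ln(\lambda/s)<\lambda/2s$. Hence $\mathcal F_0\le N\lambda/2s-cN$. On the other hand, with $f=\mathbb E[x|z]$,

$$
\mathcal F_0+G\ge\frac{N\lambda-\mathbb E\|f-\mathbb Ex\|^2}{2s}.
$$

The Hoeffding bound used in Lemma 1, applied to the data law, gives $\mathbb E\|f-\mathbb Ex\|^2\le2b^2I(x;z)$. Thus $\sum_j\langle\mathrm{KL}_j\rangle_x\ge I(x;z)\ge(s/b^2)(cN-G)$.

*Part (iii).* Split off a block of $N_0=\lceil C_1k\rceil$ data coordinates. Encode the other coordinates in one latent as in (i), at excess cost $O(\ln N)$. On the block, define $m(x)$ as in (i). Let $m_0\le2^{k/2}$ be a positive integer, chosen below.

We first show that $m(x)$ is rarely small. For independent $x\sim P_1$ and $y\sim\nu_1$, put

$$
\beta_0=\mathbb E\big[e^{-(x-y)^2/2s}/Z_1(x)\big]^{1/2}\le1.
$$

Equality would force the ratio to be one almost surely, giving $\mathcal F_0\ge N\lambda/2s$. This contradicts the bound in (ii), so $\beta_0<1$.

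If $m(x)\le m_0$, then either $\Xi>(1+k)/Z$ or $W_m/Z\ge1/(1+k)$ for some $m\le m_0$. By (S16) and Markov's inequality,

$$
\Pr(m(x)\le m_0)\le e^{-k}+m_0\sqrt{1+k}\,\beta_0^{N_0}\le2e^{-k}
$$

when $C_1$ is large. Hence $\mathbb E\ln\lceil m(x)/m_0\rceil\le\mathbb E\ln m(x)-\ln m_0+C$. Send $\lceil m(x)/m_0\rceil$ through a second latent by the interval construction, with overhead $O(\ln k)$.

Send $m(x)$ modulo $m_0$ through $k$ further latents of variance $1/2$. Their means form a codebook with independent $\mathcal N(0,1/2)$ entries. The expected total divergence is $\frac k2\ln2$, and each latent has $\mathrm{KL}_j\ge\frac12(\ln2-\frac12)>0.09$.

The information density of these $k$ latents is $\imath=\frac k2\ln2+\frac12\sum_j(z_j^2-\epsilon_j^2)$. Shannon's threshold decoder has error probability, averaged over codebooks, at most $\Pr(\imath\le\ln(km_0))+1/k$. By Bernstein's inequality this is at most $2/k$ for a suitable $m_0$ with $\ln m_0=\frac k2\ln2-O(\sqrt{k\ln k})$.

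A decoding error affects only the block and costs $O(k)$. Adding the contributions and using (S17) on the block, some choice of codebooks gives $G\le C(\sqrt{k\ln k}+\ln N)$. ∎

### 8. Binary data and the exact residual spectrum

Write $x_i=\sqrt{\lambda_i}\,\varsigma_i$ with independent fair signs. For $i\in A$, take

$$
\mu_i=\varsigma_i\sqrt{\frac{a_i}{1+a_i}},\qquad\sigma_i^2=\frac1{1+a_i},\qquad m_i=\mathbb E[\varsigma_i|z_i].
$$

Collapse the other latents, put $m_i=0$ for $i\notin A$, and let $f_i=\sqrt{\lambda_i}\,m_i$.

The decoder is the conditional mean. The encoder equations decouple over $i$, and those for the two signs are mirror images. The scale of each latent is already optimal, since $\mu_i^2+\sigma_i^2=1$. Stationarity thus reduces to stationarity in $a_i$ of

$$
\frac{\lambda_i}{2s}\mathbb E(1-m_i^2)+\frac12\ln(1+a_i).
$$

In a scalar Gaussian channel, the derivative of the minimum mean squared error with respect to the signal-to-noise ratio is minus the mean squared posterior variance [19]. The stationary equation is therefore

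$$
(1+a_i)\,\mathbb E(1-m_i^2)^2=s/\lambda_i.\tag{S18}
$$

Its left side is smooth and equals $1-a_i+O(a_i^2)$. For a universal $\epsilon_0>0$ and $s<\lambda_i<(1+\epsilon_0)s$, it has a root $a_i>0$ with $\mathbb Em_i^2\le1/2$. This root tends to zero as $s\uparrow\lambda_i$.

The residual operator of Ref. [9] is $\mathcal R_Ah=\operatorname{Cov}(x,h(x)|z_A)$, and $\Lambda_*^{(A)}=\|\mathcal R_A\|^2$. On the orthonormal basis $\varsigma_S=\prod_{l\in S}\varsigma_l$ it acts by

$$
(\mathcal R_A\varsigma_S)_i=\mathbf 1_{i\in S}\,\sqrt{\lambda_i}\,(1-m_i^2)\prod_{l\in S\setminus\{i\}}m_l.
$$

The $m_l$ are independent and centered, so these images are orthogonal. The eigenvalues of $\mathcal R_A^\dagger\mathcal R_A$ are thus

$$
\Lambda_S=\sum_{i\in S}\Lambda_i\prod_{l\in S\setminus\{i\}}\mathbb Em_l^2,\qquad
\Lambda_i=\lambda_i\,\mathbb E(1-m_i^2)^2=\begin{cases}s/(1+a_i),&i\in A,\\ \lambda_i,&i\notin A.\end{cases}
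$$

Since $|S|\,2^{1-|S|}\le1$, the maximum is attained on a singleton. This proves (7).

On this branch $G$ is a sum of nonnegative contributions, one for each data coordinate. The contribution of a coordinate with $\lambda_i>s$ is strictly positive. Otherwise, independent copies of it would give states with $G=0$ and arbitrarily large $|A_\delta|$ at a fixed $\delta>0$, contradicting Theorem 1. The excess free energy is therefore extensive whenever a fixed fraction of the coordinates share such a variance.
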